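# Simultaneous inference for the mean of dense functional data at extreme confidence levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands for functional data are justified at a fixed level $1-\alpha$, yet they are used with $\alpha$ far below $1/n$. We determine how small $\alpha$ may be when $n$ curves are observed with noise at $N$ equally spaced points. The mean has smoothness $p\ge2$, the rescaled eigenfunctions are Hölder continuous with summable supremum norms, and the scores are independent or finite in number, with $r>2$ moments. Under a moment condition on the errors, a spline band of empirical likelihood type, with an estimated Gaussian critical value, misses the mean with probability $\alpha\{1+o(1)\}$ whenever
$$\log(n/\alpha)=o\big(\min\{n^{1-2/r},\,N^{2p}/n\}\big).$$
If $\alpha$ is at most a power of $1/n$, the band is also balanced over the domain and has no slack. For such $\alpha$, no band has these three properties uniformly over the model outside the stated range. The studentised band has them with $r$ replaced by $\min(r,3)$. In contrast, if the errors have polynomial tails, the band based on the usual off-diagonal covariance estimator, with a critical value $o(n^{1/2})$, misses with probability at least a power of $1/n$.

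**Keywords:** B-spline; confidence band; Cramér-type moderate deviation; empirical likelihood; functional data

**AMS Subject Classifications:** Primary: 62G15; Secondary: 60F10, 62R10

## 1. Introduction

A confidence band for the mean function is a basic tool of functional data analysis. Cao, Yang, and Todem (2012), henceforth CYT, constructed one for iid curves $\eta_i=m+\sum_k\xi_{ik}\phi_k$ on $[0,1]$, observed through
$$Y_{ij}=m(j/N)+\sum_{k=1}^{\kappa}\xi_{ik}\phi_k(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le N.\tag{1}$$
Here $\kappa\le\infty$. The scores $\xi_{ik}$ and errors $\varepsilon_{ij}$ are uncorrelated, with mean 0 and variance 1, and the curves have covariance $G(x,x')=\sum_k\phi_k(x)\phi_k(x')$. The band is
$$\hat m(x)\pm n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha},\tag{2}$$
where $\hat m$ is the least-squares spline and $Q_{1-\alpha}$ is the $1-\alpha$ quantile of the absolute maximum of the standardised Gaussian process with covariance $G$.

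CYT showed that, for fixed $\alpha$, the band (2) misses $m$ with probability $\alpha+o(1)$. Their analysis of 240 meat spectra, however, uses a two-sample band of level 99.9995%. An additive error $o(1)$ says nothing about $\alpha=5\times10^{-6}$. This raises our question: *how fast may $\alpha$ tend to zero if a band is to miss with probability $\alpha\{1+o(1)\}$, and which band should be used?*

Existing theory for functional data concerns fixed levels or convergence rates. Degras (2011) and Cai and Hu (2024) gave local linear and spline bands, and Chang and McKeague (2022) gave empirical likelihood bands. Cai and Yuan (2011) and Berger, Hermann, and Holzmann (2023) located the dense regime at $N\approx n^{1/(2p)}$, up to logarithms.

Relative errors are the subject of Cramér-type theorems. For maxima of ordinary sums, see Kuchibhotla, Mukherjee, and Banerjee (2021), who assume exponential moments. For one Student statistic, three moments give the range $\log(1/\alpha)=o(n^{1/3})$ (Shao 1999; Jing, Shao, and Wang 2003). Liu and Shao (2013) treated Hotelling's statistic. The closest work concerns maxima of finitely many self-normalised sums: Qiu, Chen, and Shao (2025) and the preprints arXiv:2612.11551 and arXiv:2612.20356. The first preprint obtains simultaneous $t$ intervals that miss with probability $\alpha\{1+o(1)\}$. Gaussian calibration of Student statistics cannot in general pass the order $n^{1/3}$, however many moments exist, because skewness then alters the tail (Wang 2005).

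In this paper, we pass that barrier for a continuum of arbitrarily correlated means, using an estimated Gaussian critical value, and we identify the exact range. It has two boundaries. One is set by the moments of the scores. The other shows that the meaning of "dense" depends on the level: one needs $N\gg\{n\log(1/\alpha)\}^{1/(2p)}$.

Several ingredients are borrowed. The statistic modifies the empirical likelihood of Owen (1988), in the spirit of Catoni (2012). The tail accuracy of parametric likelihood ratios goes back at least to Woodroofe (1978). We also use the change of measure of Siegmund and Yakir (2000), and the soft maximum and Gaussian anti-concentration arguments of Chernozhukov, Chetverikov, and Kato (2013, 2015).

Section 2 states the main results. Section 3 reduces them to a moderate deviation theorem for suprema, and Section 4 comments on implementation. All proofs are in the appendix.

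## 2. Main results

Let $\|f\|_{q,\mu}$ be the $\mu$-Hölder seminorm of $f^{(q)}$. Let $\Pi$ denote least-squares fitting on the grid $\{j/N\}$ by splines of order $p$ with $N_m$ equally spaced interior knots, and put $h=1/(N_m+1)$. The fitted curves are $\hat\eta_i=\Pi Y_i$, and their average is the estimator $\hat m$ of CYT. For $\alpha=\alpha_n\in(0,1/2]$, let $z$ be the standard normal quantile of order $1-\alpha/2$, and write
$$\ell=\log n,\qquad L=\log(n/\alpha),\qquad t=(L/n)^{1/2}.$$
The relation $a_n\sim b_n$ means $a_n/b_n\to1$.

We use one of two concave functions,
$$\psi_S(s)=s-\frac{s^2}{2},\qquad 
\psi_E(s)=\begin{cases}2s+1-\log2,&s<-1/2,\\ \log(1+s),&-1/2\le s\le1,\\ \log 2,&s>1.\end{cases}$$
For either choice of $\psi$, define
$$R^{\pm}(x,y)=\sup_{b\ge0}\sum_{i=1}^n\psi[\pm b\{\hat\eta_i(x)-y\}].$$
The proposed band is
$$[\hat m_-(x),\hat m_+(x)]=\big\{y:\ \max\{R^+(x,y),R^-(x,y)\}\le\hat Q^2/2\big\}.\tag{3}$$
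Both $R^\pm$ are monotone and lower semicontinuous in $y$, and they vanish at $y=\hat m(x)$. Hence (3) is a closed interval containing $\hat m(x)$.

For the critical value, put $n'=\lfloor n/2\rfloor$, $D_i=(\hat\eta_{2i}-\hat\eta_{2i-1})/\sqrt2$ and
$$\hat G(x,x')=\frac1{n'}\sum_{i=1}^{n'}D_i(x)D_i(x')\,1\{\|D_i\|_\infty\le t^{-1}\ell^{-7}\}.\tag{4}$$
Let $\hat\zeta$ be the standardised Gaussian process with covariance $\hat G$, and let $\hat Q$ be the $1-\alpha$ quantile of $\sup|\hat\zeta|$ given the data. If $\hat G(x,x)$ vanishes somewhere, set $\hat Q=z$. Thus $\hat Q\ge z$ always.

In the following assumptions the subjects are iid. The model may depend on $n$, but the positive constants $c,C$ and the exponents may not.

**(B1)** $p\ge2$, $\|m\|_\infty+\|m\|_{p-1,1}\le C$ and $\|\sigma\|_\infty\le C$.

**(B2)** $G(x,x)\ge c$ and $\sum_k\|\phi_k\|_\infty\le C$. For some $\mu\in(0,1]$,
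$$\sup_n\sum_k\min\{\|\phi_k\|_\infty,\ s^\mu\|\phi_k\|_{0,\mu}\}\to0\quad\text{as }s\downarrow0.$$

**(B3)** The scores of a subject split into independent groups of at most $C$ variables, and $E|\xi_{ik}|^r\le C$ for some $r>2$. The errors are independent of each other and of the scores. Moreover $N=O(n^\theta)$ and $E|\varepsilon_{ij}|^{r'}\le C$, where $\theta>0$, $r'\ge r$ and $r'>2+2\theta$.

**(B4)** $Nh\to\infty$, $h^p(nL)^{1/2}\to0$ and $N_m=O(n^{\theta'})$ for some $\theta'<1$.

For a fixed model, (B2) follows from Assumption (A4) of CYT by dominated convergence. Assumption (B3) includes both of their cases, finitely many scores and iid scores, and asks for fewer moments than their (A5′). Orthogonality of the $\phi_k$ is never used.

**Theorem 2.1.** *Assume (B1)–(B4) and $\log(1/\alpha)=o(n^{1-2/r})$. Take $\psi=\psi_E$, or take $\psi=\psi_S$ and $r\le3$. Then*
$$P\{m(x)\notin[\hat m_-(x),\hat m_+(x)]\text{ for some }x\in[0,1]\}\sim\alpha .$$

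A correct miss probability is not by itself a notion of optimality, since one could spoil a very wide band with probability $\alpha$. We therefore compare with the oracle band, which is (2) centred at the average of fully observed Gaussian curves. For any band $[\hat m_-,\hat m_+]$ and any $c\ge0$, let $\mathcal M_c(x)$ be the event that $m(x)$ is missed after both limits have been moved inwards by $cG(x,x)^{1/2}/(z\sqrt n)$. Put $\mathcal M_c=\bigcup_x\mathcal M_c(x)$. Call the band *tail exact* if, for every fixed $c\ge0$,
$$P(\mathcal M_c)\sim e^c\alpha,\qquad \frac{P\{\mathcal M_c(x)\}}{P\{\mathcal M_0(x')\}}\to e^c\quad\text{uniformly in }x,x'.\tag{5}$$
For $c=0$, this says that the band has the right level and is balanced over $[0,1]$. For $c>0$, it says that the band has no slack. By Lemma A.1, the oracle band satisfies (5) as $\alpha\to0$.

**Theorem 2.2.** *In Theorem 2.1, suppose also that $\alpha\le n^{-a}$ for some $a>0$. Then the band (3) is tail exact and, uniformly in $x$,*
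$$\hat m_\pm(x)=\hat m(x)\pm\{1+o_P(1)\}\,n^{-1/2}G(x,x)^{1/2}Q_{1-\alpha}.\tag{6}$$

The next result shows that no procedure is tail exact in a larger range.

**Theorem 2.3.** *Fix the exponents in (B1)–(B3), and sequences $N=O(n^\theta)$ and $\alpha\le n^{-a}$, $a>0$. There is a band computed from the data that is tail exact for every sequence of models satisfying (B1)–(B3) if and only if*
$$\log(1/\alpha)=o(n^{1-2/r})\qquad\text{and}\qquad n\log(1/\alpha)=o(N^{2p}).\tag{7}$$

The band implemented by CYT behaves differently. Their estimator $\hat G_p$ is the least-squares tensor product spline, with $N_G$ interior knots per axis, fitted to
$$C_{jj'}=n^{-1}\sum_i\{Y_{ij}-\hat m(j/N)\}\{Y_{ij'}-\hat m(j'/N)\},\qquad j\ne j'.$$

**Theorem 2.4.** *Assume (B1)–(B3), $\sigma\equiv1$, $Nh\to\infty$ and $N_G=O(N_m)$. Let the errors have a fixed law with $P(|\varepsilon_{ij}|>s)\ge s^{-a}$ for some $a>0$ and all large $s$. There are $c,C>0$ such that, for large $n$,*
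$$P\big\{|\hat m(x)-m(x)|>c\,|\hat G_p(x,x)|^{1/2}\text{ for some }x\big\}\ge n^{-C}.$$
*Hence, if $\log n\ll\log(1/\alpha)\ll n$, the band (2) with $|\hat G_p|$ in place of $G$ has a miss probability whose ratio to $\alpha$ tends to infinity.*

Omitting the diagonal removes the error variance from $\hat G_p$. It also removes the self-normalisation that protects against a single large error.

We finally consider two independent samples of sizes $n_1,n_2$ on the same grid. Fix positive integers $a_1,a_2$, and form $n=\min_d\lfloor n_d/a_d\rfloor$ disjoint blocks, each with $a_d$ subjects from sample $d$. In each block, take the difference of the two sample averages. These differences follow (1) with mean $m_1-m_2$ and covariance $G_1/a_1+G_2/a_2$, and they inherit (B1)–(B3).

**Corollary 2.5.** *If both samples satisfy (B1)–(B3), then Theorems 2.1 and 2.2, under their remaining conditions, apply to the band for $m_1-m_2$ computed from the block differences. If $n_1/n_2\to a_1/a_2$, the half-width in (6) is asymptotically that of the two-sample band of CYT.*

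## 3. Decomposition of the miss probability

The miss probability has three sources of error: the spline bias, the non-Gaussian sampling law and the estimation of the critical value. The first two are handled by a general theorem.

For each $n$, let $X_1,\dots,X_n$ be iid copies of a process $X$ on a compact set $\mathcal T\subset[0,3]^q$, with $q$ fixed. Suppose that $X$ has mean $\delta(x)$ and unit variance. Put $X^\circ=X-\delta$, and let $\zeta$ be the centred continuous Gaussian process with the same covariance. Here $L\ge\ell$ may be any sequence, and $t=(L/n)^{1/2}$. For a constant $K$, assume the following.

**(C1)** $\|\delta\|_\infty\le K(nL)^{-1/2}$, and $\|V\|_r\le K\|V\|_2$ for all $V=aX^\circ(x)+a'X^\circ(x')$.

**(C2)** $|X(x)|\le\Lambda$ and $|X(x)-X(x')|\le\Lambda|x-x'|$, where $\|\Lambda\|_2\le n^K$.

**(C3)** For each fixed $B$, uniformly over $(b,x)\in\Theta=[0,Bt]\times\mathcal T$,
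$$P\big\{\sup|b'X^\circ(x')-bX^\circ(x)|>\ell^{-2}\big\}=o(1/n).$$
The supremum is over $(b',x')\in\Theta$ with $\|b'X^\circ(x')-bX^\circ(x)\|_2\le\ell/\sqrt n$.

**Theorem 3.1.** *Assume (C1)–(C3), $r>2$ and $nt^r\to0$. Take $\psi=\psi_E$, or take $\psi=\psi_S$ and $r\le3$. For any sequence $u$ with $K^{-1}\le u\le K\sqrt L$,*
$$P\Big[\sup_{b\ge0,\,x\in\mathcal T}\sum_{i=1}^n\psi\{bX_i(x)\}>\frac{u^2}2\Big]\sim P\Big[\sup_{x\in\mathcal T}\{\zeta(x)+\sqrt n\,\delta(x)\}>u\Big].$$

The proof replaces the summands by Gaussian ones, one at a time. A direct Taylor expansion would cost $t^3$ per replacement and stop at $L=o(n^{1/3})$. We instead view the summands as log-likelihood ratios, match their Kullback–Leibler numbers, and use the Gaussian terms already inserted as a smoother. For $r\ge3$, the cubic cost of replacement $i$ then falls to $\min(t,i^{-1/2})^3$, up to logarithms.

To apply the theorem, let $s_n^2(x)=\operatorname{var}\hat\eta_i(x)$. Identify $[0,1]\times\{+,-\}$ with $[0,1]\cup[2,3]$, and set
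$$X_i(x,\pm)=\pm\frac{\hat\eta_i(x)-m(x)}{s_n(x)}+\frac{c}{z\sqrt n}.\tag{8}$$
We take $c=0$ for Theorem 2.1 and any fixed $c\ge0$ for Theorem 2.2.

**Proposition 3.2.** *Under the respective assumptions of Theorems 2.1 and 2.2, the process (8) satisfies (C1)–(C3). Uniformly in $x$, $s_n^2(x)=G(x,x)+o(1)$ and $\sqrt n\,\delta=c/z+o(L^{-1/2})$.*

The events $\mathcal M_c(x)$ increase with $c$. It is therefore enough to prove (5) with $s_n(x)$ in place of $G(x,x)^{1/2}$, and we adopt this convention for the band (3). Then $\mathcal M_c$ is exactly the event on the left in Theorem 3.1, with $u=\hat Q$. Define $Q(v)$ by $P\{\sup\zeta>Q(v)\}=v$.

**Proposition 3.3.** *Under the same assumptions, there are $\epsilon_n\to0$ and events $\mathcal A$ with $P(\mathcal A)\to1$ on which*
$$Q\{(1+\epsilon_n)\alpha\}\le\hat Q\le Q\{(1-\epsilon_n)\alpha\}.$$
*Moreover $P(\mathcal M_c\cap\mathcal A^c)=O(n^{-A}\alpha)$ for every $A$.*

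## 4. Implementation

The band does not require knowledge of $r$. If $L=o(n)$ and $nL=o(N^{2p})$, any number of knots with $(nL)^{1/(2p)}\ll N_m\ll\min(N,n^{3/4})$ satisfies (B4).

For $\psi_E$, each value of $R^\pm$ is a one-dimensional concave maximisation, and the limits are found by bisection in $y$. For $\psi_S$ and $\hat Q^2<n$, the band is explicitly
$$\hat m(x)\pm\frac{\hat Q\,\hat s(x)}{(n-\hat Q^2)^{1/2}},\qquad \hat s^2(x)=n^{-1}\sum_i\{\hat\eta_i(x)-\hat m(x)\}^2 .$$

The theory uses the exact Gaussian quantile $\hat Q$, so plain simulation needs many more than $1/\alpha$ draws. The trimming level in (4) was chosen for the proof and has not been tuned. Our results are asymptotic and do not certify a particular level at a particular sample size.

## Appendix

Throughout, $n$ is large, and $C,c_0,\gamma$ are positive constants that may change from line to line. The standard normal tail is $\bar\Phi$. A quantity is *negligible* if it is $O(n^{-A}e^{-u^2/2})$ for every $A$.

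### A.1. Preliminaries

**Lemma A.1.** *Let $\zeta$ be a continuous centred Gaussian process on $\mathcal T$ with unit variance. Let $Y=\sup(\zeta+f)$, where $f$ is continuous and $|f|\le1$.*

*(a) For $y,s\ge0$, $P(Y>y-s)\le e^{s(y+2)}P(Y>y)$.*

*(b) If $P(Y>y)=\bar\Phi(a)$, then $P(Y>y+s)\le\bar\Phi(a+s)$ for $s\ge0$.*

*(c) Suppose $\|\zeta(x)-\zeta(x')\|_2\le n^K|x-x'|$. For $A$ large, depending on $K$ and $q$, one has $\sup_{|x-x'|\le n^{-A}}|\zeta(x)-\zeta(x')|\le1/n$ with probability at least $1-e^{-n}$.*

*Proof.* Part (b) is the Gaussian isoperimetric inequality. Part (c) follows from Dudley's entropy bound and Gaussian concentration (Ledoux and Talagrand 1991, Chapters 3 and 11).

For (a), it suffices to treat finitely many variables $Y_j=\zeta_j+f_j$. Since correlations are at most 1, the probability that $j$ is the first maximiser, given $Y_j=y'$, is nondecreasing in $y'$. Hence
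$$P(Y>y-s)\le P(Y>y)\max_j\frac{\bar\Phi(y-s-f_j)}{\bar\Phi(y-f_j)}.$$
The normal hazard rate at $y'$ is at most $y'_++1$, which gives (a). ∎

Let $g_\nu(y)=(1+e^{-\nu y})^{-1}$ for $\nu\ge1$. Then $g_\nu(y)\le e^y$, and $g_\nu$ is a $\nu$-Lipschitz function of $e^y$. The first three derivatives of $\log g_\nu$ are bounded, the first by $\nu$.

**Lemma A.2.** *Let random variables $V,\tilde V$ and a number $P_0>0$ depend on $n$. Suppose that, uniformly in $s$,*
$$\begin{aligned}P(\tilde V>-s)&\le\{1+o(1)\}e^{Cs}P_0,&&s\ge0,\\ P(\tilde V>s)&\ge\{1-o(1)\}e^{-Cs}P_0,&&0\le s\le1.\end{aligned}\tag{A1}$$
*If $Eg_\nu(V+a)\sim Eg_\nu(\tilde V+a)$ for all fixed $\nu$ and $a$, then $P(V>o_n)\sim P_0$ for every sequence $o_n\to0$.*

*Proof.* Put $\epsilon=\nu^{-1/2}$. With $J$ an independent standard logistic variable, $Eg_\nu(\tilde V+a)=P(\tilde V>J/\nu-a)$. By (A1), for $|a|\le\epsilon$, the upper and lower limits in $n$ of its ratio to $P_0$ both tend to 1 as $\nu\to\infty$. When $|o_n|\le\epsilon/2$,
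$$g_\nu(y-\epsilon)-2e^{-\sqrt\nu/2}g_\nu(y-\epsilon/2)\le1\{y>o_n\}\le g_\nu(y+\epsilon)/g_\nu(\epsilon/2).$$
Take expectations at $y=V$, let $n\to\infty$, and then let $\nu\to\infty$. ∎

Given $d\le n^C$ thresholds $\lambda_j$, put $\beta=\ell^2$ and define
$$M(y)=\beta^{-1}\log\sum_{j=1}^de^{\beta(y_j-\lambda_j)},\qquad \pi_j(y)=e^{\beta\{y_j-\lambda_j-M(y)\}}.$$
The weights $\pi_j$ sum to 1, and
$$0\le M(y)-\max_j(y_j-\lambda_j)\le C/\ell,\qquad \pi_j(y)\le e^{a\{y_j-\lambda_j-M(y)\}}\quad(0\le a\le1).\tag{A2}$$

Put $w=e^\psi$ and $I=w(\psi-1)+1\ge0$. The following facts are elementary for both choices of $\psi$, with $r\le3$ in the case of $\psi_S$. The functions $w$ and $w^{1/2}$ are bounded and Lipschitz, $|\psi'(s)|\le C(1+|s|)$, and
$$|w(s)-1-s|\le C|s|^r.$$
Also, almost everywhere,
$$\Big|\psi(s)-s+\frac{s^2}2\Big|+\Big|w^{1/2}(s)-1-\frac s2+\frac{s^2}8\Big|+|s|\,|I'(s)-s|\le Cs^2\min(1,|s|).\tag{A3}$$

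For the rest of A.1 and in A.2, assume the conditions of Theorem 3.1. Then $t\le n^{-1/r}$ and, uniformly on $\Theta$,
$$Ew\{bX(x)\}=1+b\delta(x)+o(1/n)=1+O(1/n).\tag{A4}$$
For $V,V'$ as in (C1), Hölder's inequality gives
$$E(|VV'|R)\le n^{-\gamma}\|V\|_2\|V'\|_2\tag{A5}$$
whenever $0\le R\le C$ and $ER^2$ is at most a fixed negative power of $n$. Write $S(b,x)=\sum_i\psi\{bX_i(x)\}$.

**Lemma A.3.** *There is a constant $C_1$, not depending on $B$, with the following property. For each fixed $B$ there are at most $n^{C_1}$ laws $P'$ under which the subjects are iid, with density $\chi$ relative to their original law, where $\chi\le C$ and $E(\chi-1)^2\le Ct^2$. For every event $\mathcal E$ and every $y\ge0$,*
$$P\Big\{\sup_\Theta S>y,\ \mathcal E\Big\}\le Cn^{C_1}e^{-y}\max_{P'}P'(\mathcal E).$$
*Moreover $P\{S(b,x)>0\text{ for some }b>Bt,\ x\in\mathcal T\}\le n^{C_1}e^{-B^2L/10}$.*

*Proof.* Since $Bt\le1$, we can partition $\Theta$ into at most $n^{C_1}$ cells on each of which $bX(x)$ oscillates by at most $n^{-K-1}\Lambda$. Let $w^*$ be the supremum of $w\{bX(x)\}$ over a cell. By (A4), $Ew^*=1+O(1/n)$. Take $\chi=w^*/Ew^*$. If $S>y$ somewhere in the cell, then $e^{-y}\prod_iw_i^*>1$. Summing over cells proves the first bound.

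By concavity, $S(b,x)>0$ for some $b>Bt$ implies $S(Bt,x)>0$. For a cell meeting $\{b=Bt\}$, (A3) and (A5) give $E(w^*)^{1/2}=1-B^2t^2\{1+o(1)\}/8$. Apply Markov's inequality to $\prod_i(w_i^*)^{1/2}$. ∎

### A.2. Proof of Theorem 3.1

Let $Y=\sup(\zeta+\sqrt n\delta)$ and $P_0=P(Y>u)$. Then
$$P_0\ge\bar\Phi(u+K/\sqrt L)\ge c_0n^{-1/2}e^{-u^2/2},$$
so negligible quantities are $o(P_0)$.

*Step 1: reduction to a finite set.* Fix $B\ge2K+1$ so large that, by Lemma A.3, the values $b>Bt$ contribute $o(P_0)$. For $\mathcal E=\{\max_i\Lambda_i>n^A\}$ we have $P'(\mathcal E)\le Cn^{1+K-A}$. Hence $P(\sup_\Theta S>u^2/2,\mathcal E)=o(P_0)$ for a large fixed $A$. Off $\mathcal E$, the function $S$ is Lipschitz on $\Theta$ with constant $Cn^{1+2A}$.

Choose a sufficiently fine product net $\{(b_j,x_j)\}_{j\le d}$ of $\Theta$, with $d\le n^C$. It then suffices to prove
$$P\Big\{\max_jS(b_j,x_j)>u^2/2+o_n\Big\}\sim P_0\quad\text{whenever }o_n\to0.\tag{A6}$$

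*Step 2: the Gaussian summands.* For $U=bX^\circ(x)$, define
$$\bar b=\{2EI(U)\}^{1/2},\qquad \bar U=\bar bX^\circ(x).$$
For two points of $\Theta$, with $\varrho=\|U-U'\|_2$, we claim that
$$|\bar b-b|\le n^{-\gamma}b,\qquad \|(\bar U-\bar U')-(U-U')\|_2\le n^{-\gamma}\varrho.\tag{A7}$$
Put $D=\bar b^2-b^2$. By (A3) and (A5), $|D|\le n^{-\gamma}b^2$ and $|D-D'|\le n^{-\gamma}\varrho(b+b')$. This gives the first claim.

Next let $b\ge b'$, and note that $b-b'\le\varrho$. We have $|(\bar b-b)-(\bar b'-b')|\le n^{-\gamma}\varrho$. If $\varrho\ge b/2$, this follows from the first claim. Otherwise $b'\ge b/2$, and it follows from the mean value theorem for $(b,D)\mapsto(b^2+D)^{1/2}-b$. Since $b'\|X^\circ(x)-X^\circ(x')\|_2\le2\varrho$, the second claim follows.

With $c_j=Ew\{b_jX(x_j)\}$, define
$$v_j=\psi\{b_jX(x_j)\}-\log c_j,\qquad \tilde v_j=\bar b_j\zeta(x_j)-\bar b_j^2/2,\qquad \lambda_j=u^2/2-n\log c_j .$$
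Then $Ee^{v_j}=Ee^{\tilde v_j}=1$ and $v_j\le C$. Let $V$ and $\tilde V$ be the values of $M$ at the sum of $n$ independent copies of $v$ and of $\tilde v$, respectively. By (A2), $V=\max_jS(b_j,x_j)-u^2/2+O(1/\ell)$. With $a_j=\sqrt n\,\bar b_j$, (A4) and (A7) allow us to represent
$$\tilde V=\max_j\big[a_j\{\zeta(x_j)+\sqrt n\delta(x_j)\}-a_j^2/2\big]-u^2/2+o(1),$$
where the remainder has a deterministic bound.

We check (A1). First, $\tilde V\le(Y_+^2-u^2)/2+o(1)$. If $2s<u^2$, then $Y_+^2>u^2-2s$ implies $Y>u-2s/u$, and Lemma A.1(a) gives the upper bound. If $2s\ge u^2$, use $1\le Ce^{u(u+2)}P_0\le e^{Cs}P_0$.

For the lower bound, every location in the net has a net point with $|a_j-u|\le1/n$, by (A7) and the choice of $B$. By Lemma A.1(c), outside an event of probability $e^{-n}$, the inequality $Y>u+s/u+2/n$ implies $\tilde V>s-o(1)$. Lemma A.1(a) now gives the lower bound.

By Lemma A.2, (A6) follows once we show that $Eg_\nu(V+a)\sim Eg_\nu(\tilde V+a)$. Fix $\nu$ and $a$, write $g=g_\nu$, and absorb $a$ into the thresholds. These remain of the form $u^2/2+O(1)$.

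*Step 3: local moments after tilting.* Fix $j$ and put
$$J_j=\{k:\|U_k-U_j\|_2\le\ell/\sqrt n\},\qquad b_j^*=\max(b_j,n^{-1/2}).$$
Let $\mathcal G$ be the event that $|U_j|\le1/4$ and $|U_k-U_j|\le\ell^{-2}$ for all $k\in J_j$. By (C3) and $nt^r\to0$, $P(\mathcal G^c)=o(1/n)$. Define $\tilde{\mathcal G}$ in the same way from the variables $\bar b_k\zeta(x_k)$. Its complement has probability smaller than every power of $1/n$. Set
$$E^*f=E\{e^{v_j}f(v)1_{\mathcal G}\},\qquad \tilde E^*f=E\{e^{\tilde v_j}f(\tilde v)1_{\tilde{\mathcal G}}\}.$$
For $y\in\mathbb R^d$ put $\Delta_k=y_k-y_j$. Call $y_j/b_j^*$ and $\sqrt n\Delta_k$, $k\in J_j$, the *local coordinates*. Uniformly in $j$ and in local coordinates $f,f'$, we claim that
$$\begin{gathered}(E^*-\tilde E^*)1=o(1/n),\qquad (E^*-\tilde E^*)f=O(n^{-1/2-\gamma}),\\ (E^*-\tilde E^*)ff'=O(n^{-\gamma}),\qquad (E^*+\tilde E^*)|f|^r\le C\ell^r.\end{gathered}\tag{A8}$$

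The first relation holds because $e^{v_j}\le C$. Under the weight $e^{\tilde v_j}$, the vector $\tilde v$ is Gaussian with unchanged covariance. The means of $y_j$ and $\Delta_k$ become $\bar b_j^2/2$ and $-\|\bar U_k-\bar U_j\|_2^2/2$. The restriction to $\tilde{\mathcal G}$ changes moments by less than any power of $1/n$.

On $\mathcal G$, all relevant arguments of $\psi$ lie in $[-1/2,1/2]$. Hence $e^{v_j}=1+O(|U_j|+1/n)$ and
$$v_j=U_j\{1+O(|U_j|)\}+O(1/n),\qquad v_k-v_j=(U_k-U_j)\{1+O(|U_j|+|U_k|)\}+O(1/n).$$
With (C1), (A5) and (A7), these give the last two relations in (A8).

It remains to compare first moments. By the definition of $I$, together with (A4) and $|I'(s)|\le C|s|$,
$$E(v_je^{v_j})=c_j^{-1}EI\{b_jX(x_j)\}+1-c_j^{-1}-\log c_j=\bar b_j^2/2+O(b_j^*/n).$$
Also $|v_je^{v_j}|\le C|e^{v_j}-1|\le C(|U_j|+1/n)$. Removing $\mathcal G^c$ therefore costs $O(b_j^*n^{-1+1/r})$, which settles the coordinate $y_j/b_j^*$.

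For the other coordinates, $e^{v_k}-e^{v_j}$ has mean zero and is bounded in absolute value by $C(|U_k-U_j|+1/n)$. Hence $E^*(e^{\Delta_k}-1)=O(\ell n^{-3/2+1/r})$. Expanding the exponential, with remainder $O(|\Delta_k|^{\min(r,3)})$, gives
$$E^*\Delta_k=-\tfrac12E^*\Delta_k^2+O(n^{-1-\gamma})=-\tfrac12\|\bar U_k-\bar U_j\|_2^2+O(n^{-1-\gamma}).$$
This proves (A8).

*Step 4: localisation.* For $0\le i<n$, let $W$ be the sum of $i$ copies of $\tilde v$ and $n-1-i$ copies of $v$, all independent. With further independent copies, put
$$p_i=Eg\{M(W+v)\},\qquad p_{i+1}=Eg\{M(W+\tilde v)\}.$$
These definitions are consistent as $i$ varies. We must show that $p_0\sim p_n$.

For $k\notin J_j$,
$$Ee^{(v_j+v_k)/2}=1-\tfrac12E(e^{v_j/2}-e^{v_k/2})^2\le1-c_0\ell^2/n.$$
Indeed, when $|U_j|,|U_k|\le1/4$, the difference is at least $c_0|U_j-U_k|-C/n$ in absolute value. By (A5), this event carries a fraction $1-o(1)$ of $E(U_j-U_k)^2$. The Gaussian counterpart equals $\exp(-\|\bar U_j-\bar U_k\|_2^2/8)$. Writing $W_k'=W_k-\lambda_k$, we obtain
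$$Ee^{(W'_j+W'_k)/2}\le Ce^{-u^2/2-c_0\ell^2},\qquad k\notin J_j.\tag{A9}$$

Let $M_j$ and $\pi_{jk}$, $k\in J_j$, be the soft maximum and its weights formed from the coordinates in $J_j$ only. All weights are evaluated at $W$. Define
$$F_j(y)=E[\pi_{jj}\,g\{M_j(W+y)\}],\qquad \bar y=\max(0,y_1,\dots,y_d).$$
We have $e^{M(W+y)}\le e^{M_j(W+y)}+e^{\bar y}\sum_{k\notin J_j}e^{W'_k}$ and $\pi_j\le e^{(W'_j-W'_k)/2}$. Therefore
$$0\le\pi_j\big[g\{M(W+y)\}-g\{M_j(W+y)\}\big]\le\nu e^{\bar y}\sum_{k\notin J_j}e^{(W'_j+W'_k)/2}.$$
The same bounds hold for $(\pi_{jj}-\pi_j)\,g\{M_j(W+y)\}$. To see this, write $\pi_{jj}-\pi_j=\pi_{jj}\sum_{k\notin J_j}\pi_k$, and use $g(s)\le e^s$ and (A2) with $a=1/2$. Summing over $j$ and using (A9), we find that
$$e^{-\bar y}\Big|Eg\{M(W+y)\}-\sum_jF_j(y)\Big|\quad\text{is negligible, uniformly in }y\text{ and }i.\tag{A10}$$

For $y=v$, the variable $\bar y$ is bounded. For $y=\tilde v$, it has bounded exponential moments of each fixed order, because $t^2\log d\to0$. Since $F_j(y)\le e^{\nu\bar y}F_j(0)$,
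$$E\{F_j(v)1_{\mathcal G^c}\}+E\{F_j(\tilde v)1_{\tilde{\mathcal G}^c}\}=o(1/n)F_j(0).\tag{A11}$$

*Step 5: one replacement.* Let $E_j$ be expectation under the probability weight $e^{W_j}$, and put $\Xi=e^{-W_j}\pi_{jj}\,g\{M_j(W)\}$. Then $E_j\Xi=F_j(0)$, and $\Xi\le e^{-\lambda_j}$ by (A2). Define
$$\mathcal L(y)=\beta^{-1}\log\sum_{k\in J_j}\pi_{jk}e^{\beta y_k},\qquad \Gamma(s)=\log\frac{g\{M_j(W)+s\}}{g\{M_j(W)\}},$$
and set $\tau=\sqrt i\,\bar b_j$ and $\omega=\min(1,\ell^3/\tau)$. We shall write
$$F_j(y)=e^{y_j}E_j\{\Xi e^{H(y)}\}.\tag{A12}$$
If $\tau<\ell^3$, we take $H(y)=-y_j+\Gamma\{y_j+\mathcal L(\Delta)\}$, and (A12) is immediate.

If $\tau\ge\ell^3$, regress the Gaussian part of $W$ on its $j$th coordinate. This gives $W_k=W_k^\circ+\tau Z(1+f_k)$, where, under $E_j$, the variable $Z$ is standard normal and independent of $W^\circ$. Here $f_k=\operatorname{cov}(\bar U_k-\bar U_j,\bar U_j)/\bar b_j^2$, so $f_j=0$ and $|f_k|\le2\ell/\tau$ on $J_j$. In
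$$F_j(y)=E_j[e^{-W_j}\pi_{jj}\,g\{M_j(W+y)\}],$$
substitute $Z-y_j/\tau$ for $Z$. Adding a constant to all coordinates leaves the weights unchanged. We thus obtain (A12) with
$$H(y)=-\beta\mathcal L(-y_jf)+\Gamma\{\mathcal L(\Delta-y_jf)\}+\frac{y_jZ}{\tau}-\frac{y_j^2}{2\tau^2}.$$

On $\mathcal G$ and $\tilde{\mathcal G}$, the variables $y_j$ and $\beta\Delta_k$ are bounded. In the second case, $\beta|f_k|\le2\omega$ and $e^H\le Ce^{|Z|}$. The event $|Z|>\ell$ then contributes a negligible amount, and we discard it, so that $|Z|/\tau\le\omega$.

Now expand $s\mapsto e^{H(sy)}$ on $[0,1]$. Derivatives of $\beta\mathcal L$ along a ray are cumulants under weights that are within a constant factor of $\pi_{jk}$. The first three derivatives of $\Gamma$ are bounded. In both cases, therefore,
$$e^{H(y)}=1+P_1+P_2+O\Big(|\omega y_j|^3+\sum_{k\in J_j}\pi_{jk}|\beta\Delta_k|^3\Big).\tag{A13}$$
Here $P_1$ and $P_2$ are a linear and a quadratic form in $\omega y_j$ and the $\beta\Delta_k$. Their coefficients do not depend on $y$ and have absolute sum at most $C$. By boundedness, the cubes may be replaced by powers of order $r_*=\min(r,3)$.

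Put $e_i=\min(t,i^{-1/2})$, with $e_0=t$. Both $\omega b_j^*$ and $\beta/\sqrt n$ are at most $C\ell^3e_i$. Hence (A8) and (A13) give
$$|(E^*-\tilde E^*)e^H|\le\epsilon_i:=o(1/n)+\ell^C\big(e_in^{-1/2-\gamma}+e_i^2n^{-\gamma}+e_i^{r_*}\big),$$
uniformly in $i$ and $j$. Since $\sum_ie_i\le C\sqrt n$, $\sum_ie_i^2\le C\ell$ and $e_i\le n^{-1/r}$, we have $\sum_i\epsilon_i\to0$.

Combining (A10)–(A12), we get $|p_i-p_{i+1}|\le C\epsilon_iEg\{M(W)\}$, up to a negligible term. With probability at least $1/2$, all coordinates of $\tilde v$ exceed $-1$, so $Eg\{M(W)\}\le Cp_{i+1}$. Iteration gives $p_0=\{1+o(1)\}p_n$, up to a negligible term. Finally, $p_n\ge c_0P_0$ by (A1). ∎

### A.3. Proofs of the propositions

Let $B_J$ be the B-splines, and let $\hat{\mathbf V}$ be their empirical Gram matrix, with entries $N^{-1}\sum_jB_J(j/N)B_{J'}(j/N)$. When $Nh\to\infty$, Lemma A.4 and Equation (A6) of CYT give
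$$\begin{gathered}\|\hat{\mathbf V}^{-1}\|_\infty\le C/h,\qquad \|\Pi f\|_\infty\le C\max_j|f(j/N)|,\\ \|\Pi f-f\|_\infty\le Ch^\mu\|f\|_{0,\mu},\qquad \|\Pi m-m\|_\infty\le Ch^p.\end{gathered}\tag{A14}$$
Thus $\Pi(\sigma\varepsilon_i)(x)$ is a linear combination, with deterministic coefficients of bounded absolute sum, of the variables
$$e_{iJ}=(Nh)^{-1}\sum_jB_J(j/N)\sigma(j/N)\varepsilon_{ij}.$$
By the Marcinkiewicz–Zygmund inequality,
$$\|e_{iJ}\|_{r'}\le C(Nh)^{-1/2},\qquad E\|\Pi(\sigma\varepsilon_i)\|_\infty^r+E\|\hat\eta_i-\Pi m\|_\infty^r\le CN_m.\tag{A15}$$

*Proof of Proposition 3.2.* By (B2) and (A14), $\sum_k\|\Pi\phi_k-\phi_k\|_\infty\to0$. With (A15), this proves the claim about $s_n$. The claim about $\delta$ follows from (A14) and (B4). It gives the first part of (C1), since $z^2\asymp L$ when $\alpha\le n^{-a}$. The second part follows from the Marcinkiewicz–Zygmund inequality, applied to the independent groups and the errors. Condition (C2) follows from (A15) and Markov's inequality $\|f'\|_\infty\le Ch^{-1}\|f\|_\infty$ for splines.

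For (C3), each increment is a linear combination of scores and errors whose coefficient vector has Euclidean norm at most $\ell/\sqrt n$. Its score part is bounded by $\sum_kd_k|\xi_k|$, where $d_k=\min(\ell/\sqrt n,\,Ct\|\phi_k\|_\infty)$. This variable has mean $O(t)$. Its centred $L^r$ norm is at most $C(\sum_kd_k^2)^{1/2}\le C(t\ell/\sqrt n)^{1/2}$. It therefore exceeds $\ell^{-2}/2$ with probability at most $\ell^Cn^{-1/2-r/4}=o(1/n)$.

For the error part we use the inequality of Einmahl and Li (2008). For independent centred vectors $Z_j$ in a separable Banach space, $Z=\|\sum_jZ_j\|$ and $r'>2$, it states that
$$P(Z\ge2EZ+s)\le e^{-s^2/(3\Sigma)}+C_{r'}s^{-r'}\sum_jE\|Z_j\|^{r'},$$
where $\Sigma$ is the supremum of $\sum_jEf(Z_j)^2$ over the dual unit ball. Take $Z$ to be the supremum of the absolute error parts. Then $\Sigma\le\ell^2/n$ and $\|Z_j\|\le\ell|\varepsilon_j|/\sqrt n$. By (A15), $EZ\le CtN_m^{1/r}\le n^{-\gamma}$. Hence
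$$P(Z>\ell^{-2}/2)\le e^{-c_0n/\ell^6}+\ell^CNn^{-r'/2}=o(1/n).\qquad∎$$

*Proof of Proposition 3.3.* On $\mathcal T$, write $D(x)$ for the signed and scaled variable $\pm D_i(x)/s_n(x)$. Let $\rho$ and $\hat\rho$ be the $L^2$ distances of $\zeta$ and $\hat\zeta$, and put $\varrho=(\rho^2+1/L)^{1/2}$. Take a sufficiently fine net of $\mathcal T$ of polynomial size. For each pair of net points, consider the linear forms
$$D(x),\qquad D(x)-D(x'),\qquad D(x)-D(x')\pm\varrho\{D(x)+D(x')\}.$$
Let $\mathcal A$ be the event that, for each such form $f$, the variance assigned to it by $\hat G$ is within $\ell^{-6}(Ef^2+1/L)$ of $Ef^2$.

By (A15), trimming in (4) has probability at most $\ell^CN_mt^r\le n^{-\gamma}$. Under $P$, or any law $P'$ of Lemma A.3, the trimmed $f^2$ thus has mean $\{1+O(n^{-\gamma})\}Ef^2$, by the argument for (A5). It is bounded by $Ct^{-2}\ell^{-14}$. Bernstein's inequality and a union bound give
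$$P(\mathcal A^c)+\max_{P'}P'(\mathcal A^c)\le n^C\exp\{-c_0\,n\,\ell^{-12}L^{-1}t^2\ell^{14}\}=n^Ce^{-c_0\ell^2}.$$
Since $\hat Q\ge z$ and $e^{-z^2/2}\le C\sqrt n\,\alpha$, Lemma A.3 with $y=z^2/2$ and $B$ large gives $P(\mathcal M_c\cap\mathcal A^c)=O(n^{-A}\alpha)$.

Now fix data in $\mathcal A$. Represent two net points by Hilbert space vectors $e,e'$ having the estimated covariance of $D$. The first form gives $\|e\|^2=1+O(\ell^{-6})$. Subtracting the variances of the last two forms gives $\|e\|^2-\|e'\|^2=O(\ell^{-6}\varrho)$. With the second form,
$$\hat\rho^2=\frac{\|e-e'\|^2-(\|e\|-\|e'\|)^2}{\|e\|\|e'\|}=\rho^2+O\{\ell^{-6}(\rho^2+1/L)\}.\tag{A16}$$
The trimmed curves have Lipschitz constants at most $n^2$. Hence $\hat G(x,x)\ge c_0$ everywhere, and Lemma A.1(c) applies to $\hat\zeta$ as well as to $\zeta$.

Let $K^{-1}\le u\le K\sqrt L$. On the net, take $\lambda_j=u^2$ and
$$F=g_\nu\{M(u\zeta^s)+a\},\qquad \zeta^s=\sqrt s\,\hat\zeta+\sqrt{1-s}\,\zeta,$$
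with the two processes independent. Both have unit variance, so Gaussian integration by parts gives
$$\Big|\frac d{ds}EF\Big|\le Cu^2\beta\sum_{j\ne k}|\hat\rho_{jk}^2-\rho_{jk}^2|\,E(F\pi_j\pi_k).$$
By (A16), pairs with $u\rho_{jk}\le\ell$ contribute at most $C\ell^{-2}EF$. For the other pairs, $\hat\rho_{jk}^2\ge\rho_{jk}^2/2$, and (A2) yields
$$E(F\pi_j\pi_k)\le CEe^{u(\zeta^s_j+\zeta^s_k)/2-u^2}\le Ce^{-u^2/2-\ell^2/16},$$
which is negligible. Hence the values of $EF$ at $s=0$ and $s=1$ are asymptotically equivalent.

By Lemma A.1, $\tilde V=M(u\zeta)$ satisfies (A1) with $P_0=P(\sup\zeta>u)$. Lemmas A.2 and A.1(c) now give
$$P(\sup\hat\zeta>u\mid\text{data})\sim P(\sup\zeta>u).$$
This holds along every sequence of data in $\mathcal A$, hence uniformly on $\mathcal A$. Apply it at $u=Q\{(1\pm\epsilon)\alpha\}$ for fixed $\epsilon\in(0,1/2]$. These values are bounded away from zero, and they are $O(\sqrt L)$ by a union bound on the net. Finally, let $\epsilon$ decrease to zero slowly. ∎

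### A.4. Proofs of the main theorems

*Proof of Theorem 2.1.* Let $u_\pm=Q\{(1\mp\epsilon_n)\alpha\}$. By Theorem 3.1, Proposition 3.2 and Lemma A.1(a), the band with either fixed critical value $u_\pm$ misses with probability $\alpha\{1+o(1)\}$. On $\mathcal A$, the event $\mathcal M_0$ lies between these two miss events. The intersection of $\mathcal M_0$ with $\mathcal A^c$ has probability $O(n^{-A}\alpha)$ by Proposition 3.3. So does that of the miss event for $u_+$, by the same proof, since $u_+\ge z$. ∎

*Proof of Theorem 2.2.* Now $z^2\asymp L$. Replacing scores and errors by independent Gaussian variables, and using (A14) and (A15), gives
$$E\sup\zeta\le C+C\{\ell/(Nh)\}^{1/2}=o(z).$$
By Gaussian concentration, $u_\pm\sim z$, and likewise $Q_{1-\alpha}\sim z$. Lemma A.1(b) gives $u_+-u_-=o(1/z)$. Parts (a) and (b) of that lemma give matching upper and lower bounds in
$$P(\sup\zeta>u_\pm-c/z)\sim e^c\alpha .$$
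The preceding proof therefore yields $P(\mathcal M_c)\sim e^c\alpha$.

For any sequence $x_n$, apply the same argument with the index set $\{x_n\}\times\{+,-\}$. It gives
$$P\{\mathcal M_c(x_n)\}\sim2e^c\bar\Phi\{Q(\alpha)\}.$$
The event $\mathcal A^c$ is harmless here, because a union bound on the net shows that $\bar\Phi\{Q(\alpha)\}\ge n^{-C}\alpha$. This proves (5).

For (6), we first show that $\max_Jn^{-1}\sum_ie_{iJ}^2=o_P(1)$. Each average has mean $O\{1/(Nh)\}$. By the Marcinkiewicz–Zygmund inequality, its centred absolute moment of order $r'/2$ is $O(n^{1-r'/2})$ if $r'\le4$, and $O(1/n)$ otherwise. In either case this is $o(1/N_m)$, so a union bound applies.

Fix $K_1$. For $|y-\hat m(x)|\le K_1t$, write $\hat\eta_i(x)-y=(\eta_i-m)(x)+R_i$. The last estimate and $\sum_k\|\Pi\phi_k-\phi_k\|_\infty\to0$ show that $n^{-1}\sum_iR_i^2=o_P(1)$, uniformly in $x$ and $y$. By (B2), (B3) and the law of large numbers for products of scores,
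$$\sup_x\Big|n^{-1}\sum_i(\eta_i-m)^2(x)-G(x,x)\Big|=o_P(1).$$
Also $E\|\eta_i-m\|_\infty^r\le C$. For any fixed $K_2$, (A3) therefore gives
$$\sum_i\psi[b\{\hat\eta_i(x)-y\}]=nb\{\hat m(x)-y\}-\tfrac12nb^2\{G(x,x)+o_P(1)\},$$
uniformly over these $x,y$ and over $|b|\le K_2t$. For large $K_2$, the right side is negative at $|b|=K_2t$, so concavity excludes larger $|b|$. Maximising over $b$, and using $\hat Q/Q_{1-\alpha}\to1$ in probability, proves (6). ∎

*Proof of Theorem 2.3.* Under (7), choose $N_m$ as in Section 4 and apply Theorem 2.2 with $\psi_E$.

Conversely, suppose that a band is tail exact for all the stated models. Let $P$ be the model with $m=0$, $\kappa=1$, $\phi_1\equiv\sigma\equiv1$, and Gaussian scores and errors.

Suppose that the first condition in (7) fails. We use a rare contamination, as in Bahadur and Savage (1956). Let $P_\pm$ be obtained by adding the constant $\pm Kn^{1/r}$ to each curve, independently with probability $1/n$. These models satisfy (B1)–(B3) and have means $\pm Kn^{1/r-1}$. As laws of the data,
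$$P_\pm\ge(1-1/n)^nP\ge P/4.$$
For a large fixed $K$, we have $Kn^{1/r-1}\ge3/(z\sqrt n)$ along a subsequence. On the event $\mathcal M_3$ for $P$, the original band then misses one of the two contaminated means. Thus
$$e^3\alpha\{1+o(1)\}=P(\mathcal M_3)\le4P_+(\mathcal M_0)+4P_-(\mathcal M_0)=8\alpha\{1+o(1)\},$$
which is false.

Suppose that the second condition fails. Let $P_\pm$ now differ from $P$ only in having the mean $\pm KN^{-p}\sin(\pi Nx)$. These means satisfy (B1), and all three models give the same law to the data. For a large fixed $K$, we have $KN^{-p}\ge1/(z\sqrt n)$ along a subsequence. At $x=1/(2N)$,
$$P\{\mathcal M_1(x)\}\le P_+\{\mathcal M_0(x)\}+P_-\{\mathcal M_0(x)\}.$$
The three means agree at $x'=1$, so the three miss probabilities at $x'$ are equal. Dividing by their common value and using (5) gives $e\le2$, which is false. ∎

*Proof of Theorem 2.4.* Choose $j_0$ to maximise the diagonal of the hat matrix of $\Pi$. Let $f$ be the spline fitted to the unit vector at $j_0$, and put $f_j=f(j/N)$. The hat matrix is symmetric and has trace $N_m+p$. With (A14), this gives
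$$f_{j_0}\ge1/(Nh),\qquad \|f\|_\infty\le C/(Nh),\qquad \sum_j|f_j|\le C.$$

Put $h_G=1/(N_G+1)$, and let $B_J$ and $\hat{\mathbf V}$ now refer to this spacing. The normal matrix for $\hat G_p$, divided by $N^2$, is $\hat{\mathbf V}\otimes\hat{\mathbf V}$ minus a matrix with absolute row sums $O(h_G/N)$. Since $Nh_G\to\infty$, (A14) and a Neumann series give
$$\|\hat G_p\|_\infty\le C(Nh_G)^{-2}\max_{J,J'}\sum_{j\ne j'}B_J(j/N)B_{J'}(j'/N)|C_{jj'}|.\tag{A17}$$

Consider the event that $R=|\varepsilon_{1j_0}|\ge n^A$, while all the data, with this one error removed, are bounded by $n^{\theta+1}$. By independence and Chebyshev's inequality, it has probability at least $n^{-aA}/2$. On this event, for $A\ge\theta+1$ and $j\ne j'$,
$$C_{jj'}=\frac{R^2}{n^2}\big(f_jf_{j'}-f_j1\{j'=j_0\}-f_{j'}1\{j=j_0\}\big)+O(Rn^{\theta+1}).$$
Take $A$ large and fixed. Using (A17) and $h_G\ge c_0h$, we obtain
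$$\|\hat G_p\|_\infty\le\frac{CR^2}{(nNh)^2},\qquad |\hat m(j_0/N)-m(j_0/N)|\ge\frac{R}{2nNh}.$$
This proves the first assertion. The second follows because $Q_{1-\alpha}\le z+C=o(\sqrt n)$ and $n^{-C}/\alpha\to\infty$. ∎
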